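# Strong Dichotomies in Ontology-Mediated Querying with Two Equality-Free Fragments of Guarded Negation

Claude

*Autonomous unpublished manuscript*

## Abstract

An ontology language has a *strong dichotomy* if, for each of its ontologies, either all unions of conjunctive queries are Datalog-rewritable or one of them is coNP-hard in data complexity. We prove strong dichotomies for two equality-free fragments of guarded negation logic. The first contains uGF⁻(2), which answers a question of Hernich, Lutz, Papacchini, and Wolter. The second allows arbitrary quantifier depth, subject to the alternation pattern ∃\*∀\*∃\*. Both allow transitive relations outside guards, and neither requires invariance under disjoint unions. Unless PTime = NP, the strong dichotomy fails for the pattern ∀\*∃\*∀\* and for the combination of the two fragments. For the pattern ∀\*∃\* without transitive relations, we also show that materializability is decidable.

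**Keywords:** Ontology-Mediated Querying; Guarded Negation; Datalog; Dichotomies

## 1. Introduction

An ontology may use disjunction and negation and still make every query easy to evaluate. Lutz and Wolter [14] therefore proposed to classify data complexity one ontology at a time, quantifying over all conjunctive queries (CQs) or unions thereof (UCQs).

Hernich, Lutz, Papacchini, and Wolter [12] carried this programme to the guarded fragment (GF). Their main result, Theorem 7, concerns five languages: uGF(1), uGF₂⁻(2), uGF⁻(1,=), uGC₂⁻(1,=), and ALCHIF of depth two. In these languages, a materializable ontology makes all queries rewritable into Datalog (with inequality if equality or counting is present). Every other ontology makes some query coNP-hard.

They ask whether the dichotomy extends to uGF⁻(2), that is, to depth two with relations of any arity. They also propose to study ontologies that are not invariant under disjoint unions, ontologies with transitive relations, and the problem of deciding tractability for uGF(1).

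We address these questions in equality-free guarded negation logic (GN), with transitive relations allowed outside guards. We consider two fragments.

- **GN⁻(2)** contains all Boolean combinations of uGF⁻(2) sentences. Its innermost quantifiers may moreover be replaced by existential formulas of any depth.
- **GN(∃∀∃)** restricts only the alternation of quantifiers. It contains uGF(1), disjunctive frontier-guarded existential rules, and the description logic SHI of depth one.

Our main result (Theorem 5) is that *for every ontology in either fragment, UCQ-evaluation is Datalog-rewritable or coNP-hard*. For ontologies invariant under disjoint unions, the dividing line is materializability, and a single CQ witnesses hardness. Figure 1 shows the result together with its limits.

| | Earlier work [12] | This paper (all without equality) |
|---|---|---|
| PTime does not imply Datalog | uGF₂(2), uGF₂(1,=), uGF₂(1,f) | uGF⁻(2) mixed with guarded ∀\*∃\* sentences; SHI of depth two |
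| Strong dichotomy | the five languages above | GN⁻(2), including uGF⁻(2); GN(∃∀∃), including SHI of depth one |

*Figure 1: Overview. The symbols = and f indicate equality and functional relations.*

The first counterexample in Figure 1 has the pattern ∀\*∃\*∀\*. Every level of the alternation hierarchy either contains this pattern or is contained in ∃\*∀\*∃\*. Assuming PTime ≠ NP, we thus determine exactly which levels of equality-free GF and GN have a strong dichotomy. We also decide materializability for the pattern ∀\*∃\* without transitive relations, and hence for uGF(1) (Theorem 7).

Our theorem generalizes the dichotomies for the two equality-free languages of [12]. It does not subsume the other three. Indeed, adding equality or functionality to either of our fragments yields PTime ontologies that are not Datalog-rewritable [12, Theorem 9]. We do not extend the additional characterizations in [12] by guarded unravellings and tree-like instances.

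The proof uses *symmetric models*, which are models to which all automorphisms of the data extend. We first show that, in all of GN, symmetric models yield Datalog programs. To obtain such models, we alternate between taking a materialization and closing it under the automorphisms of the data. This works for any materializable equality-free first-order ontology and produces a chain of models with a symmetric union. The restrictions that define our fragments are used only to turn this union into a model. Finally, we treat ontologies that are not invariant under disjoint unions by splitting them into finitely many cases.

**Related Work.** Materializability, its link to the disjunction property, and the hiding of predicates from queries are due to [14]. Our hardness proof adapts that of [14], which builds on [15]. The ideas of making a model uniform under the automorphisms of an unravelling, and of attaching models at single elements, come from [12]. There, uniformization is tailored to each fragment.

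The CSP dichotomy [6, 16] gives PTime/coNP dichotomies for ALCI [14] and, in the journal version [13] of [12], for further guarded languages. These dichotomies are not strong. To our knowledge, the strong dichotomy has not previously been extended to either of our fragments. For classifications of single ontology-query pairs, see [4, 10, 11].

Guarded negation was introduced in [3], and transitive relations outside guards were studied in [1]. Gluing models along types is a standard method for such logics, and reductions to finite type spaces appear in [4, 5]. Our selectors are a variant of the set functions that characterize CSPs of width one [8, 9]. We use compactness, ultraproducts, and the preservation of ∀\*∃\* formulas under unions of chains [7].

## 2. Preliminaries

All formulas are first-order, without equality, constants, or function symbols. There are infinitely many relation symbols of each positive arity. We admit the always true atoms $\top$ and $\top(x)$, also in Datalog rule bodies, where $\top(x)$ gives access to the domain. An *ontology* is a finite set of sentences.

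Structures have non-empty domains and are identified with their elements and facts. An *instance* is a structure with finitely many elements and facts; we say explicitly when infinite instances are allowed. Elements that occur in no fact are permitted. This is inessential, as they can be marked with an unused symbol. A *model of an instance* $D$ contains all elements and facts of $D$. We call $D$ *consistent* with an ontology $\mathcal O$ if they have a common model.

A *CQ* is an existentially quantified conjunction of atoms, and a *UCQ* is a disjunction of CQs. We write $\mathcal O,D\models q(\bar a)$, and call $q(\bar a)$ *certain*, if it holds in all models of $\mathcal O$ and $D$. UCQ-evaluation w.r.t. $\mathcal O$ is

- *Datalog-rewritable* (or *in PTime*) if, for every UCQ, the certain answers are computed from $D$ by a Datalog program (or in polynomial time);
- *coNP-hard* if deciding certain answers is coNP-hard for some UCQ.

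The same terms apply to CQs.

An ontology is *preserved under disjoint unions* if disjoint unions of its models are models. It is *invariant under disjoint unions* if, in addition, a disjoint union is a model only when all its parts are. A *chain* is a sequence $M_0,M_1,\dots$ in which each structure is an induced substructure of the next.

The absence of equality has the following standard consequence.

**Lemma 1.** *Let $h$ be a homomorphism from a possibly infinite instance $D$ to a model $M$ of $\mathcal O$. There are a model $M'$ of $\mathcal O$ and $D$ and a map $e:M'\to M$ extending $h$ such that $M'\models\varphi(\bar a)$ iff $M\models\varphi(e\bar a)$, for all $\varphi$ and $\bar a$. In particular, $\mathcal O,D\models q(\bar a)$ implies $M\models q(h\bar a)$.*

*Proof.* The domain of $M'$ is the disjoint union of the domains of $D$ and $M$. Let $e$ be $h$ on the first part and the identity on the second. Put $R(\bar a)$ in $M'$ iff $R(e\bar a)$ is in $M$. Since $e$ is onto, the claim follows by induction on $\varphi$. ∎

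### 2.1 Ontology Languages

A *role* is a binary symbol $R$ or its inverse $R^-$. A *role box* $\mathcal R$ is a finite set of inclusions $r\sqsubseteq s$ and transitivity axioms for roles. Let $\sqsubseteq^*$ be the least preorder on roles that contains the inclusions and is closed under inverting both sides. A role is *transitive* if it or its inverse is declared so. A symbol $R$ is *simple* unless $t\sqsubseteq^*R$ for some transitive role $t$.

A *guard* is a CQ in which any two distinct free variables occur together in an atom with a simple symbol. In particular, $\top$, $\top(x)$, and atoms with simple symbols are guards. *GN formulas* are given by
$$\varphi ::= \text{atom}\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\exists x\,\varphi\mid\gamma\wedge\neg\varphi,$$
where $\gamma$ is a guard whose free variables include those of $\varphi$. For an empty role box, this is the equality-free part of the clique-guarded negation fragment of [3]. A *GN ontology* consists of a role box and finitely many GN sentences.

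Suppose $\beta$ is a Boolean combination of GN formulas whose free variables are free in a guard $\gamma$. Then $\gamma\wedge\beta$ becomes a GN formula once we push the Boolean negations inward and repeat $\gamma$ before each of them. We use such formulas as abbreviations, read $\forall$ as $\neg\exists\neg$, and omit the guards $\top$ and $\top(x)$.

A GN formula is *existential* if only quantifier-free formulas are negated in it. A *star formula* has the form
$$\exists\bar y\,(\gamma(x,\bar y)\wedge\beta(x,\bar y)),$$
where $\gamma$ is a guard with exactly the free variables $x,\bar y$, and $\beta$ is a Boolean combination of existential GN formulas. The tuple $\bar y$ may be empty.

**Definition 1.** A GN ontology is in

- **GN(∃∀∃)** if, in the negation normal form of each sentence, the quantifiers on every branch of the syntax tree form a word in $\exists^*\forall^*\exists^*$. The class GN(∀∃) is defined likewise.
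- **GN⁻(2)** if each of its GN sentences is a Boolean combination of sentences $\forall x\,\varphi(x)$, where $\varphi$ is a Boolean combination of star formulas.

For comparison, a uGF sentence [12] has the form $\forall\bar x(\alpha(\bar x)\to\varphi(\bar x))$ with $\alpha$ an atomic guard, or the form $\forall x\,\varphi(x)$. Here $\varphi$ is a guarded formula without closed subformulas. In uGF($d$), guarded quantifiers in $\varphi$ are nested at most $d$ deep. The superscript ⁻ admits only the second form, and the subscript 2 admits only two variables and arities up to two.

A guarded formula of depth one is a Boolean combination of existential GN formulas. Hence GN⁻(2) contains uGF⁻(2), which in turn contains uGF(1) and uGF₂⁻(2), up to equivalence. GN⁻(2) also contains those SHI ontologies of depth two in which the outer one of any two nested restrictions uses a simple role. GN(∀∃) contains uGF(1), SHI of depth one, and all rules
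$$\forall\bar x\,\Big(\mathit{body}\to\bigvee_i\exists\bar y_i\,\mathit{head}_i\Big)$$
in which the body and the heads are conjunctions of atoms and the free variables of each disjunct occur in one simple body atom.

### 2.2 Types and Gluing

Fix a role box $\mathcal R$, a finite set $\Phi$ of GN formulas, and a finite signature $\sigma$ containing their symbols. Structures in this subsection are $\sigma$-structures. Let $m\ge4$ bound the lengths of the formulas in $\Phi$ and the arities in $\sigma$, and put $k=m^2$.

A *basic formula* is an atom, or is obtained from a subformula $\gamma\wedge\neg\varphi$ of a member of $\Phi$ by substituting variables for free variables. A *pattern* is an existentially quantified conjunction of at most $m$ basic formulas. By distributivity, every GN subformula of a member of $\Phi$ is equivalent to a disjunction of patterns, without any increase in the nesting depth of negation. If $\Phi$ consists of existential formulas, then all patterns are existential.

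The *type* of an $n$-tuple is the set of patterns with free variables among $x_1,\dots,x_n$ that it satisfies. We allow $n=0$. For each $n$ there are finitely many such patterns, up to renaming bound variables and dropping vacuous quantifiers. Patterns are closed under substitution of variables, so the type of a tuple determines the types of all tuples formed from its entries.

The *closure* of a structure $U$ adds $R(u,v)$ whenever there is a transitive role $t\sqsubseteq^*R$ and a non-empty $t$-path from $u$ to $v$ in $U$.

**Lemma 2 (Gluing).** *Let $X$ be a set and $(M_i)_{i\in I}$ a non-empty family of models of $\mathcal R$ such that*

1. *distinct members share only elements of $X$;*
2. *any two members give the same type to each tuple of common elements, including the empty tuple;*
3. *every subset of $X$ of size at most $k$ is contained in a member.*

*Then the closure $N$ of $U=\bigcup_iM_i$ satisfies $\mathcal R$, and each tuple from a member has the same type in $N$ as in that member.*

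*Proof.* By Condition 2, a fact of $U$ whose elements lie in a member is a fact of that member. The inclusions of $\mathcal R$ hold in $U$, and hence in $N$. If $s$ is transitive, every new $s$-edge comes from an $s$-path in $U$. So $s^N$ is the transitive closure of $s^U$, and $N\models\mathcal R$. We next show:

> (∗) If $t$ is transitive and $U$ has a non-empty $t$-path from $u$ to $v$, then it has one with at most three edges. If $u,v\in M_i$, then $M_i\models t(u,v)$.

Take a shortest path. No two consecutive edges lie in one member. Thus all inner vertices are in $X$ and, by Condition 3, no three consecutive vertices are in $X$. This gives the bound.

Now let $u,v\in M_i$. If the path has two edges, one endpoint is outside $X$. If it has three, both are. An edge at such an endpoint lies in $M_i$. In both cases all vertices, and hence all edges, lie in $M_i$, a contradiction. This proves (∗).

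We prove that patterns are preserved, by induction on the nesting depth of negation. At each depth, the basic formulas $\lambda$ have two properties:

- (a) For $\bar a$ in $M_i$, we have $N\models\lambda(\bar a)$ iff $M_i\models\lambda(\bar a)$.
- (b) If $N\models\lambda(\bar a)$, then $\bar a$ lies in a member, unless $\lambda$ is an atom with a non-simple symbol.

For atoms, these follow from (∗) and the definition of the closure. For $\lambda=\gamma\wedge\neg\varphi$, Property (a) is the induction hypothesis applied to $\gamma$ and $\varphi$. For (b), the guard ensures that any two elements of $\bar a$ lie in a common member. If one of them is outside $X$, its unique member contains $\bar a$. Otherwise Condition 3 applies.

Let $\pi$ be a pattern of the current depth and $\bar a$ a tuple in $M_i$. If $M_i\models\pi(\bar a)$, then $N\models\pi(\bar a)$ by (a).

Conversely, fix witnesses for $\pi(\bar a)$ in $N$. Each instantiated conjunct either holds in a member, or is an atom $R(u,v)$ justified by a $t$-path with at most three edges, where $t\sqsubseteq^*R$ is transitive. Call the conjuncts of the first kind and the edges of these paths *links*. Assign each link to a member in which it holds. The links involve at most $k$ elements, so some member $M_j$ contains all of these elements that belong to $X$.

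If two edges of one path are assigned to the same member, (∗) lets us replace them, and everything between them, by a single edge of that member. We do so whenever possible. Then each member has at most $m$ links.

We can *fold* $M_l$ into $M_{l'}$ provided that the elements outside $M_{l'}$ in the links of $M_l$ occur neither in $\bar a$ nor in other links. To do so, quantify these elements existentially in the conjunction of the links of $M_l$. The result is a pattern with parameters common to both members, so it holds in $M_{l'}$. Replace the quantified elements by witnesses in $M_{l'}$ and reassign the links to $M_{l'}$.

First fold, one at a time, each member other than $M_i$ and $M_j$ that has links into $M_j$. This is allowed because all elements of $X$ in links are, and remain, in $M_j$. Then, if $j\ne i$, fold $M_j$ into $M_i$. Now all links hold in $M_i$, and $\bar a$ has not moved. As $M_i\models\mathcal R$, we obtain $M_i\models\pi(\bar a)$. ∎

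In particular, if the members are models of a GN ontology with role box $\mathcal R$ and sentences in $\Phi$, then so is $N$.

## 3. Materializability

The results of this section hold for all equality-free first-order ontologies.

**Definition 2.** A *materialization* of $\mathcal O$ and $D$ is a model of both in which every true CQ with parameters from $D$ is certain. The ontology $\mathcal O$ is *materializable* if every instance consistent with it has a materialization.

We mostly use a weaker property. A CQ is *rooted* if it has a free variable and every variable is connected through atoms to a free variable. A *rooted materialization* is defined as above, but for rooted CQs only.

**Definition 3.** A *test* $(D,F)$ consists of an instance $D$ and a finite set $F$ of rooted CQs with parameters from $D$. An ontology *passes* the test if it has a common model with $D$ in which all members of $F$ are false. It has the *disjunction property* if it passes $(D,F)$ whenever $F\ne\emptyset$ and it passes $(D,\{f\})$ for every $f\in F$.

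**Lemma 3.** *If $\mathcal O$ has the disjunction property, then every possibly infinite instance $D$ consistent with $\mathcal O$ has a rooted materialization. If $\mathcal O$ is also invariant under disjoint unions, then it is materializable.*

*Proof.* Take finitely many rooted queries that are not certain for $D$, and a finite subinstance containing their parameters. The ontology passes this test. Compactness gives the first claim.

For the second, delete from a rooted materialization all connected components that do not meet $D$. By invariance, the remainder is a model. Every match of a CQ in it extends, by adding paths to $D$, to a match of a rooted CQ with parameters from $D$. That rooted query is certain and implies the original one. ∎

Write $\mathcal O\le\mathcal O'$ if $\mathcal O'$ passes every test that $\mathcal O$ passes. In a list of ontologies, $\mathcal O_i$ is *maximal* if $\mathcal O_i\le\mathcal O_j$ implies $\mathcal O_j\le\mathcal O_i$.

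**Theorem 1.** *Let $\mathcal O$ be equivalent to the disjunction of ontologies $\mathcal O_1,\dots,\mathcal O_r$, each preserved under disjoint unions. If a maximal one lacks the disjunction property, then some Boolean UCQ is coNP-hard w.r.t. $\mathcal O$. If $r=1$, it can be chosen to be a CQ.*

*Proof.* Let $\mathcal O_1$ be maximal and lack the property. For each $j$ with $\mathcal O_1\not\le\mathcal O_j$, choose a test passed by $\mathcal O_1$ but not by $\mathcal O_j$. Let $(E,H)$ be the disjoint union of these tests; omit it below if there are none. A rooted query with parameters in one part of a disjoint union is evaluated within that part. So $\mathcal O_1$ passes $(E,H)$. By maximality, every $\mathcal O_j$ that passes $(E,H)$ satisfies $\mathcal O_j\le\mathcal O_1$.

Take a counterexample $(D,F)$ to the disjunction property of $\mathcal O_1$, with $F=\{p_1(\bar a_1),\dots,p_n(\bar a_n)\}$ minimal. Then $n\ge2$, and for each $i$ there is a model $M_i$ of $\mathcal O_1$ and $D$ in which $p_i(\bar a_i)$ is the only true member of $F$. Let $D_i$ be a copy of a finite part of $M_i$ containing a match of this query, and let $\bar b_i$ be the copy of $\bar a_i$.

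With fresh symbols $Z$ and $Z_p$, let $q$ be the disjunction of the existential closures of
$$Z\big((\bar x_{s,i})_{s\le3,\,i\le n}\big)\wedge\bigwedge_{s\le3,\,i\le n}p_i(\bar x_{s,i})$$
and of $Z_p(\bar x)\wedge p(\bar x)$ for all $p(\bar c)\in H$.

Let $\psi$ be a 3-CNF formula. The index $1$ *falsifies* negative literals, and all other indices falsify positive literals. To form $D_\psi$, take the disjoint union of $E$, of $D_1,\dots,D_n$, and of a copy $D^v$ of $D$ for each variable $v$ of $\psi$. Add the following facts:

- $Z_p(\bar c)$ for each $p(\bar c)\in H$;
- one $Z$-fact for each clause and each triple $(i_1,i_2,i_3)$ of indices falsifying its three literals. If $v_1,v_2,v_3$ are the variables of these literals, block $(s,i)$ of the fact is the copy of $\bar a_i$ in $D^{v_s}$ when $i=i_s$, and is $\bar b_i$ otherwise.

We claim that $\psi$ is satisfiable iff $\mathcal O,D_\psi\not\models q$.

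Given a satisfying assignment, extend $D^v$ to a copy of $M_1$ if $v$ is true, and to a copy of $M_2$ otherwise. Extend $D_i$ to a copy of $M_i$, and $E$ to a model of $\mathcal O_1$ refuting all of $H$. Take the disjoint union and interpret the fresh symbols as in $D_\psi$. This is a model of $\mathcal O_1$ and $D_\psi$. It refutes $q$, since a match of the first disjunct would exhibit a false clause and a match of another would make a member of $H$ true.

Conversely, let $M$ be a model of $\mathcal O$ and $D_\psi$ that refutes $q$. It satisfies some $\mathcal O_j$ and witnesses that $\mathcal O_j$ passes $(E,H)$. Hence $\mathcal O_j\le\mathcal O_1$, so $\mathcal O_j$ fails $(D,F)$. For each $v$ we can thus choose $i(v)$ such that $p_{i(v)}$ holds in $M$ at the copy of $\bar a_{i(v)}$ in $D^v$. Make $v$ true iff $i(v)=1$. A false clause would give a match of $q$, so this assignment satisfies $\psi$. ∎

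The next theorem is the key step towards the upper bounds.

**Theorem 2.** *Let $\mathcal O$ have the disjunction property, and let $D$ be a possibly infinite instance consistent with $\mathcal O$. There is a chain of models of $\mathcal O$ and $D$ such that every automorphism of $D$ extends to an automorphism of the union of the chain.*

*Proof.* We work in the signature of $\mathcal O$ and $D$. Let $G$ be the automorphism group of $D$. We construct
$$D=D_0\subseteq M_0\subseteq D_1\subseteq M_1\subseteq\cdots,$$
where $\subseteq$ is inclusion of elements and facts. Each $D_n$ will be consistent with $\mathcal O$ and carry an action of $G$ by automorphisms that extends the previous action. Given $D_n$, let $M_n$ be a rooted materialization of it (Lemma 3).

Let $Y$ be the set of elements of $M_n$ outside $D_n$. The elements of $D_{n+1}$ are those of $D_n$ and the pairs in $G\times Y$, where we identify $(1,y)$ with $y$. For $g\in G$, define
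$$e_g(d)=gd\quad(d\in D_n),\qquad e_g(y)=(g,y)\quad(y\in Y).$$
The facts of $D_{n+1}$ are the images of the facts of $M_n$ under all maps $e_g$. Setting $g(g',y)=(gg',y)$ extends the action of $G$. It is an action by automorphisms, since $g\circ e_{g'}=e_{gg'}$.

*Claim.* There is a homomorphism from $D_{n+1}$ to an elementary extension of $M_n$ that is the identity on $M_n$.

Different $g$ contribute disjoint sets of new elements. By compactness, it therefore suffices to show the following for each $g\neq1$: every finite set of facts of $M_n$ has a homomorphism to $M_n$ that sends each of its elements $d\in D_n$ to $gd$.

Split such a set into connected components. Map the components that avoid $D_n$ by the identity. Every other component describes a rooted query $p(\bar d)$ that is true in $M_n$, where $\bar d$ lists its elements from $D_n$. Hence $\mathcal O,D_n\models p(\bar d)$. As $g$ is an automorphism of $D_n$, also $\mathcal O,D_n\models p(g\bar d)$. So $M_n\models p(g\bar d)$, and the claim follows.

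By the claim and Lemma 1, $\mathcal O$ and $D_{n+1}$ have a model in which $M_n$ is an induced substructure. Thus $D_{n+1}$ is consistent, and every certain fact on the elements of $M_n$ already belongs to $M_n$. Facts are rooted queries, so $M_n$ is an induced substructure of $M_{n+1}$. Finally, $G$ acts by automorphisms on $\bigcup_nD_n=\bigcup_nM_n$. ∎

## 4. Symmetric Models

We now give a sufficient condition for a GN ontology to admit a Datalog test for inconsistency.

**Definition 4.** A model of $\mathcal O$ and $D$ is *symmetric* if every automorphism of $D$ extends to an automorphism of the model. The ontology *has symmetric models* if every possibly infinite instance over its signature that is consistent with it has a symmetric model.

Fix a GN ontology $\mathcal O$. Use the notation of Section 2.2 with its role box, sentences, and signature. In this section, an *$n$-type*, for $0\le n\le k$, is the type of an $n$-tuple in a model of $\mathcal O$. By Lemma 1, we may always assume that such a tuple, together with the witnesses of any CQ that it satisfies, consists of distinct elements.

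For a list $\iota$ of distinct positions, $\bar a|\iota$ denotes the corresponding subtuple of $\bar a$. If $\bar a$ has type $\theta$, then $\theta|\iota$ denotes the type of $\bar a|\iota$. For sets of types, $\Theta|\iota=\{\theta|\iota:\theta\in\Theta\}$.

The *derivable sets* form the least family of sets of types, each with an arity $n\le k$, that

- contains the set $\mathrm{All}_n$ of all $n$-types and, for each atom $\alpha$ in $x_1,\dots,x_n$, the set $\Theta_\alpha$ of $n$-types containing $\alpha$;
- is closed under intersections of sets of equal arity, projections $\Theta|\iota$, and preimages $\iota^{-1}\Theta=\{\theta\in\mathrm{All}_n:\theta|\iota\in\Theta\}$.

**Definition 5.** A *selector* assigns to each non-empty derivable set $\Theta$ a type $\mu(\Theta)\in\Theta$ such that $\mu(\Theta|\iota)=\mu(\Theta)|\iota$ for all $\iota$. It is *minimal* if every CQ in $\mu(\Theta)$ belongs to all types in $\Theta$.

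**Lemma 4.** *For each derivable set $\Theta$ there is a CQ $p_\Theta$ such that $\Theta$ consists of the types of the tuples that satisfy $p_\Theta$ in models of $\mathcal O$.*

*Proof.* We use induction, adding atoms $\top(x_i)$ for all free variables. The initial sets are immediate, and projection corresponds to existential quantification.

For an intersection, take $p_\Theta\wedge p_{\Theta'}$. A type in $\Theta\cap\Theta'$ is realized at a tuple satisfying $p_\Theta$ in one model, and at a tuple satisfying $p_{\Theta'}$ in another. Identify these tuples and apply Lemma 2, with $X$ the set of their elements.

For a preimage, take $p_\Theta(\bar x|\iota)$. Given $\theta\in\iota^{-1}\Theta$, glue in the same way a model realizing $\theta$ to a model realizing $\theta|\iota$ at a tuple that satisfies $p_\Theta$. In both cases, the other inclusion is immediate. ∎

**Lemma 5.** *If $\mathcal O$ has symmetric models, then it has a selector. If these models can be chosen to be materializations, then it has a minimal selector.*

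*Proof.* Form a directed multigraph on the non-empty derivable sets, with an edge labelled $(\Theta,\iota)$ from $\Theta$ to $\Theta|\iota$. We define $\mu$ separately on each weakly connected component.

Let $T$ be the universal cover of the component. This is an oriented tree with nodes $v$ labelled by sets $\Theta_v$. The incoming and outgoing edges at $v$ correspond bijectively, with their labels, to those at $\Theta_v$. For any two nodes with the same label, a label-preserving automorphism of $T$ takes one to the other.

Give each node $v$ a tuple $\bar b_v$ of fresh elements whose length is the arity of $\Theta_v$. For each edge from $v$ to $w$ labelled $(\Theta_v,\iota)$, identify $\bar b_w$ with $\bar b_v|\iota$. Since $T$ is a tree, no two entries of one tuple are identified, and the nodes whose tuples contain a given element form a subtree.

At each $v$, add the atoms of $p_{\Theta_v}(\bar b_v)$, with fresh elements for the quantified variables. Call this the *part* of $v$, and let $D$ be the union of all parts. It is non-empty because the component contains a set of arity one. Label-preserving automorphisms of $T$ induce automorphisms of $D$.

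*Claim.* For each node $v$ and each $\theta\in\Theta_v$, some model of $\mathcal O$ and $D$ gives $\bar b_v$ the type $\theta$.

Starting with $\theta_v=\theta$ and moving outward, choose types $\theta_w\in\Theta_w$ that agree along all edges. This is possible in both directions, because the target label of an edge is exactly the projection of its source label. By Lemma 4, each part extends to a model of $\mathcal O$ in which $\bar b_w$ has type $\theta_w$. Take the additional elements of these models to be fresh.

For a finite subtree containing $v$, glue these models one leaf at a time. The new model meets the earlier ones exactly in the tuple identified along the new edge, and the types agree there. Lemma 2 thus gives a model of $\mathcal O$ that contains the parts of the subtree and realizes the chosen types. Compactness proves the claim.

In particular, $D$ is consistent. Take a symmetric model $N$ and let $\mu(\Theta_v)$ be the type of $\bar b_v$ in $N$. By symmetry, this depends only on $\Theta_v$. It lies in $\Theta_v$ by Lemma 4, and the identifications give $\mu(\Theta|\iota)=\mu(\Theta)|\iota$.

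If $N$ is a materialization, every CQ in $\mu(\Theta_v)$ is certain at $\bar b_v$. By the claim, it then belongs to every type in $\Theta_v$. ∎

Call a CQ over the signature of $\mathcal O$ *small* if it has at most $m$ atoms. A *small materialization* is defined like a materialization, but for small CQs only.

**Theorem 3.** *If $\mathcal O$ has a selector, then a Datalog program recognizes the instances inconsistent with $\mathcal O$. If the selector is minimal, every consistent instance has a small materialization.*

*Proof.* Facts outside the signature of $\mathcal O$ can be ignored. Use one predicate $P_\Theta$ for each derivable set, and the following rules for $\bar x=x_1,\dots,x_n$ and $n\le k$:
$$\begin{aligned}
P_{\mathrm{All}_n}(\bar x)&\leftarrow\top(x_1)\wedge\dots\wedge\top(x_n),&
P_{\Theta_\alpha}(\bar x)&\leftarrow\alpha\wedge P_{\mathrm{All}_n}(\bar x),\\
P_{\Theta\cap\Theta'}(\bar x)&\leftarrow P_\Theta(\bar x)\wedge P_{\Theta'}(\bar x),&
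P_{\Theta|\iota}(\bar x|\iota)&\leftarrow P_\Theta(\bar x),\\
P_{\iota^{-1}\Theta}(\bar x)&\leftarrow P_\Theta(\bar x|\iota)\wedge P_{\mathrm{All}_n}(\bar x),&
\mathrm{goal}&\leftarrow P_\emptyset(\bar x).
\end{aligned}$$
If $P_\Theta(\bar a)$ is derived on $D$, then every model of $\mathcal O$ and $D$ gives $\bar a$ a type in $\Theta$. Hence the goal is derived only on inconsistent instances.

Suppose the goal is not derived. For each tuple $\bar a$ of at most $k$ distinct elements of $D$, there is a least set $\Theta_{\bar a}$ such that $P_{\Theta_{\bar a}}(\bar a)$ is derived. This set is non-empty. The rules for projections and preimages give $\Theta_{\bar a|\iota}=\Theta_{\bar a}|\iota$.

Choose a model $M_{\bar a}$ of $\mathcal O$ in which $\bar a$ has type $\mu(\Theta_{\bar a})$ and all other elements are fresh. It contains the facts of $D$ on $\bar a$. If $\bar c$ lists the common elements of $\bar a$ and $\bar b$, then both $M_{\bar a}$ and $M_{\bar b}$ give $\bar c$ the type $\mu(\Theta_{\bar c})$. Lemma 2, with $X$ the domain of $D$, yields a model $N$ of $\mathcal O$ and $D$.

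Finally, let $\mu$ be minimal and let $p(\bar a)$ be a small CQ true in $N$, with $\bar a$ in $D$. We may assume that $\bar a$ consists of at most $k$ distinct elements. Then $p\in\mu(\Theta_{\bar a})$. So $p$ belongs to every type in $\Theta_{\bar a}$, and $p(\bar a)$ is certain. ∎

## 5. Dichotomies

The union of the chain in Theorem 2 need not satisfy the ontology. In our two fragments, it can be extended to a model without losing its automorphisms.

**Theorem 4.** *Let $\mathcal O$ be in GN(∃∀∃) or in GN⁻(2), and let $C$ be the union of a chain $M_0,M_1,\dots$ of models of $\mathcal O$ over its signature. Then $\mathcal O$ and $C$ have a symmetric model.*

*Proof.* The role box consists of universal sentences, so it holds in $C$.

*Case 1: GN(∃∀∃).* Use types for the sentences of $\mathcal O$. After passing to a subsequence, all $M_n$ give the empty tuple the same type. Let $W$ be a disjoint copy of $M_0$. By Lemma 2 with $X=\emptyset$, each tuple of $W$ has the same type in $W$ and in $M_n\sqcup W$.

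The negation normal form of a GN sentence of $\mathcal O$ is built with $\wedge,\vee,\exists$ from literals and from formulas $\chi$ that begin with $\forall$ and have the pattern $\forall^*\exists^*$. Each such $\chi$ is equivalent to the negation of a GN subformula of the sentence. So if $W\models\chi(\bar w)$, then $M_n\sqcup W\models\chi(\bar w)$ for all $n$. By preservation under unions of chains, $C\sqcup W\models\chi(\bar w)$.

Literals also pass from $W$ to $C\sqcup W$, and this property is closed under $\wedge,\vee,\exists$. Hence $C\sqcup W\models\mathcal O$. Automorphisms of $C$ extend by the identity on $W$.

*Case 2: GN⁻(2).* Let $M$ be the ultraproduct of the $M_n$ over a non-principal ultrafilter. It is a model of $\mathcal O$ and contains $C$ as an induced substructure, by the diagonal embedding. An existential formula with parameters in $C$ that holds in $M$ holds in some $M_n$, and therefore in $C$. So $C$ and $M$ agree on all such formulas.

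For $a\in C$, let $\rho(a)$ be a fixed representative of its orbit under the automorphisms of $C$. Let $K_a$ be the copy of $M$ in which $\rho(a)$ is renamed to $a$ and every other element $y$ is renamed to $(a,y)$. Let $N$ be the closure of
$$C\cup\bigcup_{a\in C}K_a.$$
An automorphism $g$ of $C$ extends to $N$ by $(a,y)\mapsto(ga,y)$.

Let $\Phi$ consist of the guards and the existential formulas from which the star formulas of $\mathcal O$ are built. All patterns for $\Phi$ are existential. Thus $a$ has the same type in $C$ and in $K_a$, and all these structures agree on the empty tuple. Lemma 2 applies with $X$ the domain of $C$. Consequently, the formulas of $\Phi$ keep their truth values when we pass from $C$ or from $K_a$ to $N$.

We claim that, for each star formula $\chi(x)=\exists\bar y(\gamma\wedge\beta)$ of $\mathcal O$ and each $u\in K_a$,
$$N\models\chi(u)\quad\text{iff}\quad K_a\models\chi(u).$$
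The direction from right to left is now immediate. For the other, let $\bar c$ be witnesses in $N$. The closure adds no simple facts, so the guard forces any two elements of $u\bar c$ into a common member of the family. Hence $u\bar c$ lies in $K_a$, or $u=a$ and $u\bar c$ lies in $C$.

In the first case we are done. In the second, $C\models(\gamma\wedge\beta)(a,\bar c)$. Choose an automorphism $g$ of $C$ with $ga=\rho(a)$. Then $(\gamma\wedge\beta)(\rho(a),g\bar c)$ holds in $C$, and hence in $M$. So $K_a\models\chi(a)$, as claimed.

Every element of $N$ belongs to some $K_a$, and each $K_a$ is isomorphic to $M$. Therefore each constituent $\forall x\,\varphi(x)$ of $\mathcal O$ has the same truth value in $N$ and in $M$. Thus $N\models\mathcal O$. ∎

We can now put the pieces together.

**Theorem 5 (Main Theorem).** *Let $\mathcal O$ be an ontology in GN(∃∀∃) or in GN⁻(2).*

1. *UCQ-evaluation w.r.t. $\mathcal O$ is Datalog-rewritable or coNP-hard.*
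2. *If $\mathcal O$ is materializable, then UCQ-evaluation w.r.t. $\mathcal O$ is Datalog-rewritable.*
3. *If $\mathcal O$ is invariant under disjoint unions and not materializable, then CQ-evaluation w.r.t. $\mathcal O$ is coNP-hard.*

*Proof.* For a UCQ $q(x_1,\dots,x_r)$, take fresh unary symbols $A_i$ and put
$$q'=\exists\bar x\,\Big(q(\bar x)\wedge\bigwedge_iA_i(x_i)\Big),\qquad\mathcal O_q=\mathcal O\cup\{\neg q'\}.$$
The ontology $\mathcal O_q$ belongs to the same fragment as $\mathcal O$. For $D$ without $A_i$-facts, we have $\mathcal O,D\models q(\bar a)$ iff $D\cup\{A_i(a_i):i\le r\}$ is inconsistent with $\mathcal O_q$.

If $\mathcal O_q$ has symmetric models, then $q$ is Datalog-rewritable w.r.t. $\mathcal O$. Indeed, Lemma 5 and Theorem 3 give a program for inconsistency. Give all its derived predicates extra arguments $z_1,\dots,z_r$, and add the atoms $\top(z_i)$ to every body. Then remove each body atom $A_i(y)$ by identifying $y$ with $z_i$ in its rule.

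*Point 1.* Fix $q$, and use types for $\mathcal O_q$. For each $0$-type $\theta$, let $\mathcal T_\theta$ consist of the role box and the sentences stating that the empty tuple has type $\theta$. Then $\mathcal O_q$ is equivalent to the disjunction of the $\mathcal T_\theta$. Each $\mathcal T_\theta$ is preserved under disjoint unions, by Lemma 2 with $X=\emptyset$.

Suppose that, for some $q$, a maximal $\mathcal T_\theta$ lacks the disjunction property. Theorem 1 gives a Boolean UCQ $q^*$ that is coNP-hard w.r.t. $\mathcal O_q$. Then $q'\vee q^*$ is coNP-hard w.r.t. $\mathcal O$.

Otherwise, every $\mathcal O_q$ has symmetric models. To see this, let $D$ be a possibly infinite instance over the signature of $\mathcal O_q$ and consistent with it. Then $D$ is consistent with some $\mathcal T_\theta$. Choose a maximal $\mathcal T_\eta\ge\mathcal T_\theta$. It passes $(D',\emptyset)$ for every finite $D'\subseteq D$, so $D$ is consistent with $\mathcal T_\eta$ by compactness. Apply Theorem 2 to $\mathcal T_\eta$ and $D$. The resulting chain consists of models of $\mathcal O_q$, so Theorem 4 gives a symmetric model of $\mathcal O_q$ and $D$.

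*Point 2.* Let $D$ be consistent with $\mathcal O_q$. A materialization of $\mathcal O$ and $D$ refutes $q'$, because no disjunct of $q'$ is certain. It is therefore a materialization of $\mathcal O_q$ and $D$. So $\mathcal O_q$ has the disjunction property, and it has symmetric models by Theorems 2 and 4.

*Point 3.* By Lemma 3, $\mathcal O$ lacks the disjunction property. Apply Theorem 1 with $r=1$. ∎

**Corollary 1.** *Assume PTime ≠ NP. Let $\mathcal O$ be in GN(∃∀∃) or GN⁻(2) and invariant under disjoint unions, for example any uGF⁻(2) ontology. The following are equivalent:*

1. *$\mathcal O$ is materializable;*
2. *UCQ-evaluation w.r.t. $\mathcal O$ is Datalog-rewritable;*
3. *CQ-evaluation w.r.t. $\mathcal O$ is in PTime.*

*If they fail, CQ-evaluation w.r.t. $\mathcal O$ is coNP-hard.*

## 6. Limits of the Dichotomies

We show that three natural strengthenings of Theorem 5 fail, unless PTime = NP. Read a fact $E_b(u,v,w)$, for $b\in\{0,1\}$, as the equation $u+v+w=b$ over the two-element field. Unsolvability of such systems is in PTime but is not definable in Datalog [2, 9]. The first two examples hide a solution from all queries, following [12, 14].

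**Theorem 6.**

1. *There is a union of a uGF⁻(2) ontology and a uGF ontology in GN(∀∃) for which UCQ-evaluation is in PTime but not Datalog-rewritable. Its sentences have the pattern $\forall^*\exists^*\forall^*$.*
2. *There is a SHI ontology of depth two for which UCQ-evaluation is in PTime but not Datalog-rewritable.*
3. *There is a GF ontology in both GN(∃∀∃) and GN⁻(2), not invariant under disjoint unions, for which CQ-evaluation is in PTime but not Datalog-rewritable.*

*Proof.* (1) For $i\in\{0,1\}$, put
$$H_i(x)=\exists y\,\big(R_i(x,y)\wedge\forall z\,(S(y,z)\to S'(y,z))\big).$$
The first ontology says that $R_0,R_1,S,S'$ are reflexive and that $\forall x\,(H_0(x)\vee H_1(x))$. The second contains
$$\forall xyz\,\big(E_b(x,y,z)\to\neg(H_i(x)\wedge H_j(y)\wedge H_l(z))\big)\qquad\text{whenever }i+j+l\ne b.$$
A model of both and of $D$ gives a solution of the equations in $D$: choose for each $a$ a value $i$ with $H_i(a)$.

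Conversely, let $s$ be a solution. Let $D^\circ$ be $D$ with the required loops. For each $a$, add a fresh element $a'$ with these loops and with the facts $S(a,a')$ and $R_{s(a)}(a,a')$. The universal subformula of $H_i$ holds exactly at the fresh elements. So $H_i(a)$ holds iff $i=s(a)$, and we have a model.

The map $a'\mapsto a$ retracts this model onto $D^\circ$, and every model contains $D^\circ$. Hence $q(\bar a)$ is certain iff the equations are unsolvable or $D^\circ\models q(\bar a)$. This is a PTime condition. For a fresh symbol $B$, the query $\exists x\,B(x)$ expresses unsolvability on instances without $B$.

(2) Declare $T_1,T_2,T_3$ transitive and symmetric, and put $H_j=\exists T_j.\forall S.A$. Include $\top\sqsubseteq\exists S.A$ and $\top\sqsubseteq\exists T_j.\top$, so that each $T_j$ is an equivalence relation. Add inclusions saying that the truth values of $H_1,H_2,H_3$ are equal on the concept name $V$, and have sum $b$ on the concept name $C_b$.

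Form $D^\circ$ by attaching an infinite $S$-path of fresh $A$-elements to each element of $D$, and closing each $T_j$ to an equivalence relation. It maps homomorphically into every model, fixing $D$. Let $L(D)$ be the linear system with one unknown for each $j$ and each $T_j$-class meeting $D$, and with the equations prescribed by the $V$- and $C_b$-facts. Since $H_j$ is constant on $T_j$-classes, every model solves $L(D)$.

Given a solution, extend $D^\circ$ in three steps.

- Attach to each element of $D$ a second infinite $S$-path, in which all fresh elements but the first satisfy $A$.
- Add to each class of value $1$ a fresh member with its own infinite $S$-path of $A$-elements.
- Close the $T_j$ to equivalence relations again.

The concept $\forall S.A$ is false on $D$ and true at the fresh class members. So the $H_j$ take the prescribed values, and we have a model. It maps homomorphically to $D^\circ$, fixing $D$.

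Thus $q(\bar a)$ is certain iff $L(D)$ is unsolvable or $D^\circ\models q(\bar a)$. The latter can be tested after cutting the paths at length $|q|+1$, so evaluation is in PTime.

To encode an arbitrary system, mark its variables with $V$. For each equation $E_b(v_1,v_2,v_3)$, add an element $e$ with the facts $C_b(e)$ and $T_j(e,v_j)$ for $j=1,2,3$. The result is consistent iff the system is solvable. A Datalog program on this encoding can be simulated on the system itself: represent $e$ by its triple, and split rules and predicates according to whether each argument is a variable, an $E_0$-equation, or an $E_1$-equation. Hence $\exists x\,B(x)$ is not Datalog-rewritable.

(3) Let $\psi$ say that the truth values of a unary symbol $A$ satisfy every equation $E_b(x,y,z)$. Take $\mathcal O=\{\psi\vee\exists x\,B(x)\}$. Let $D^+$ be $D$ with a fresh element in $B$; this is a model. A CQ $q(\bar a)$ is certain if it holds in $D$, and is not certain if it fails in $D^+$.

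In the remaining case, $q$ contains a $B$-atom and $D$ has no $B$-fact. A model then satisfies $q(\bar a)$ iff $B$ is non-empty in it. So $q(\bar a)$ is certain iff the equations of $D$, together with $a=1$ for each fact $A(a)$, are unsolvable. This is decidable in PTime, and again $\exists x\,B(x)$ is not Datalog-rewritable. ∎

## 7. Decision Problems

For the pattern $\forall^*\exists^*$, selectors give a finite criterion for materializability.

**Theorem 7.** *Materializability is decidable for GN(∀∃) ontologies without transitive relations. If PTime ≠ NP, it is thus decidable whether such an ontology, assumed invariant under disjoint unions, has PTime query evaluation. This covers all uGF(1) ontologies.*

Write such an ontology $\mathcal O$ equivalently as $\forall\bar x\exists\bar y\,\chi$ with $\chi$ quantifier-free. Choose $m$ in Section 4 to be at least the number of atoms over the signature of $\mathcal O$ in the variables $\bar x\bar y$.

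**Lemma 6.** *If every consistent instance has a small materialization, then every possibly infinite consistent instance has a symmetric materialization.*

*Proof.* By compactness, as in Lemma 3, small materializations also exist for infinite instances. Let $D$ be consistent. We may assume that it is over the signature of $\mathcal O$, since other facts can be added back at the end.

Put $D_0=D$. Obtain $D_{n+1}$ from $D_n$ by adding the atoms of every small query $p(\bar a)$ that is certain for $D_n$, with fresh elements for its quantified variables. Let $C=\bigcup_nD_n$. The construction involves no choices, so all automorphisms of $D$ extend to $C$.

By Lemma 1, every homomorphism from $D_n$ to a model of $\mathcal O$ extends to $D_{n+1}$, and hence to $C$. Thus $C$ is consistent and maps into every model of $\mathcal O$ and $D$, fixing $D$. It remains to prove $C\models\mathcal O$.

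Let $M$ be a small materialization of $C$. Given $\bar a$ in $C$, choose $\bar b$ with $M\models\chi(\bar a,\bar b)$. Let $p(\bar a)$ be the conjunction of all atoms true in $M$ on $\bar a\bar b$, with the elements outside $\bar a$ quantified. This query is small, so it is certain for $C$. By compactness, it is certain for some $D_n$ containing $\bar a$.

Let $\bar c$ correspond to $\bar b$ in the copy of $p(\bar a)$ added in $D_{n+1}$. Mapping $\bar c$ to $\bar b$ and fixing all other elements is a homomorphism from $D_{n+1}$ to $M$. It extends to $C$. So $C$ has exactly the copied facts on $\bar a\bar c$, and $C\models\chi(\bar a,\bar c)$. ∎

*Proof of Theorem 7.* If $\mathcal O$ is materializable, Lemmas 6 and 5 give a minimal selector. Conversely, a minimal selector gives materializability by Theorem 3 and Lemma 6.

A set $\theta$ of patterns is an $n$-type iff $\mathcal O$ is satisfiable together with $\exists\bar x\,(Z(\bar x)\wedge\beta_\theta)$. Here $Z$ is fresh, or is $\top$ if $n=0$, and $\beta_\theta$ asserts the patterns in $\theta$ and negates the others. Without transitivity, role inclusions are guarded sentences. So this is a satisfiability question for clique-guarded negation logic, which is decidable [3]. We can therefore compute the types and the derivable sets, and search the finitely many candidates for a minimal selector. The second claim follows from Corollary 1. ∎

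## 8. Conclusion

For equality-free ontologies, the dichotomy between Datalog and coNP does not depend on binary relations, bounded depth, or invariance under disjoint unions. It holds for UCQs throughout GN⁻(2) and GN(∃∀∃), and in both cases symmetric models explain the tractable side.

Some questions remain. Our procedure for Theorem 7 is an exhaustive search, and we have not determined the complexity of the problem. We have not shown how to decide the alternative in Theorem 5(1) for ontologies that are not invariant under disjoint unions. It is also natural to ask whether the three languages of [12] with equality or counting keep their strong dichotomies under Boolean combinations.

## References

[1] A. Amarilli, M. Benedikt, P. Bourhis, M. Vanden Boom. Query answering with transitive and linear-ordered data. *JAIR* 63, 2018.

[2] A. Atserias, A. Bulatov, A. Dawar. Affine systems of equations and counting infinitary logic. *Theor. Comput. Sci.* 410(18), 2009.

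[3] V. Bárány, B. ten Cate, L. Segoufin. Guarded negation. *J. ACM* 62(3), 2015.

[4] M. Bienvenu, B. ten Cate, C. Lutz, F. Wolter. Ontology-based data access: a study through disjunctive Datalog, CSP, and MMSNP. *ACM TODS* 39(4), 2014.

[5] M. Bodirsky, A. Mottet. Reducts of finitely bounded homogeneous structures, and lifting tractability from finite-domain constraint satisfaction. *LICS*, 2016.

[6] A. Bulatov. A dichotomy theorem for nonuniform CSPs. *FOCS*, 2017.

[7] C. C. Chang, H. J. Keisler. *Model Theory*, 3rd edition. North-Holland, 1990.

[8] V. Dalmau, J. Pearson. Closure functions and width 1 problems. *CP*, 1999.

[9] T. Feder, M. Y. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction: a study through Datalog and group theory. *SIAM J. Comput.* 28(1), 1998.

[10] C. Feier, A. Kuusisto, C. Lutz. Rewritability in monadic disjunctive Datalog, MMSNP, and expressive description logics. *LMCS* 15(2), 2019.

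[11] O. Gerasimova, S. Kikot, A. Kurucz, V. Podolskii, M. Zakharyaschev. A tetrachotomy of ontology-mediated queries with a covering axiom. *Artif. Intell.* 309, 2022.

[12] A. Hernich, C. Lutz, F. Papacchini, F. Wolter. Dichotomies in ontology-mediated querying with the guarded fragment. *PODS*, 2017. arXiv:1804.06894.

[13] A. Hernich, C. Lutz, F. Papacchini, F. Wolter. Dichotomies in ontology-mediated querying with the guarded fragment. *ACM TOCL* 21(3), 2020.

[14] C. Lutz, F. Wolter. The data complexity of description logic ontologies. *LMCS* 13(4), 2017.

[15] A. Schaerf. On the complexity of the instance checking problem in concept languages with existential quantification. *J. Intell. Inf. Syst.* 2(3), 1993.

[16] D. Zhuk. A proof of the CSP dichotomy conjecture. *J. ACM* 67(5), 2020.
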